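\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title[A second-order method with few factorizations]{A second-order method for composite sparse optimization and linear programming with logarithmically many factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we show that the sum of a strictly convex quadratic function and a term $\beta\norm{Cx}_1$, where $C$ is any matrix with $n$ rows, can be minimized to relative accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ matrix factorizations, whatever the dimension and the conditioning. Each factorization is followed by $\Ot(\sqrt n)$ solves with the stored factors and $\Ot(n^{3/2})$ further operations. Thus the iteration count of interior point methods is attained, up to logarithms, while the matrix is almost never refactored. The method also covers linear programming and monotone linear complementarity. A randomized implementation halves the duality gap bound with one matrix inversion and $\Ot(n^2)$ further operations. Consequently, in exact arithmetic, linear programming has the exponent $\omega$ of matrix multiplication for every possible value of $\omega$, and sparse linear programming has exponent at most $3-1/(\omega-1)<2.28$.
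\end{abstract}
\maketitle

\section{Introduction}

Costs of the form $f(x)+\beta\norm{Cx}_1$, with $C\in\R^{n\times m}$, appear in total variation imaging, viscoplastic flow and trend filtering over graphs. The case of a quadratic $f$ with Hessian $B$ is the basic one. It contains most of these models, and it is the subproblem that proximal methods must solve for a general $f$.

De los Reyes and Merino \cite{dlrm} proposed a second-order method for such problems in which the nonsmooth term contributes to the Newton matrix. That matrix has the form $B+C^\top HC$, with a diagonal $H$ that changes along the iterations. They point to the cost of these changing systems as the main obstacle for second-order methods, and compare their algorithm with ADMM. The latter factors a single matrix of the same form, but its iteration count depends on the conditioning. This raises the question that we study: can the condition-free iteration count of a second-order method be obtained while factoring almost as rarely as ADMM?

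Interior point methods halve the duality gap in $O(\sqrt n)$ iterations \cite{renegar,kmy}, and Lee and Sidford \cite{ls} replaced $n$ by the rank for linear programs. Each iteration, however, has a new matrix. Karmarkar's partial updating \cite{karmarkar} leads to $O(n)$ rank-one changes per halving, which is enough to replace every weight. Reusing a factorization for several solves is common in practice \cite{gondzio}, but has not been shown to lower the worst-case order. Rescaled first-order schemes \cite{chubanov,xf} keep one matrix for many iterations, but the bounds known to us allow for a number of iterations at least linear in $n$.

Another line of work organizes the changes of the inverse in batches. In this way Cohen, Lee and Song \cite{cls} solved linear programs in $n^{\omega}+n^{2.5-\alpha/2}+n^{2+1/6}$ operations, up to a factor $n^{o(1)}\log(1/\varepsilon)$, where $\omega$ and $\alpha$ are the exponent and the dual exponent of matrix multiplication. See \cite{vdb} for a deterministic version. Jiang, Song, Weinstein and Zhang \cite{jswz} lowered $1/6$ to $1/18$, which is the best general bound known to us. These bounds equal the cost of an inversion only if $\omega$ is not too close to $2$, and they do not improve when the matrix is easier to invert than a general one. For sparse matrices, exponents below $\omega$ are known for $\ell_p$ regression with fixed $1<p<\infty$ \cite{gpv}, but, to our knowledge, not for linear programming.

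The closest result to ours is due to Bubeck, Cohen, Lee and Li \cite{bcll}. Up to logarithmic factors, they solve $\ell_p$ regression, $1<p<\infty$, with a constant number of inversions and $n^{|1/2-1/p|}$ matrix--vector products. They observe that no algorithm of this kind was known in the limiting case of linear programming.

This paper provides such an algorithm. One phase of it halves a bound on the duality gap and uses a single Newton matrix. A phase can be carried out in either of two ways:
\begin{enumerate}[(i)]
\item deterministically, with $O(\sqrt n\log^3n)$ solves with that matrix and $\Ot(n^{3/2})$ further operations (Theorem \ref{t:det});
\item by a Las Vegas algorithm, with the inverse of that matrix and $\Ot(n^2)$ further operations (Theorem \ref{t:rand}).
\end{enumerate}
Here $\Ot$ hides powers of the logarithm of the dimension. The linear algebra enters as a black box. Hence (ii) removes the two additional terms from the bounds of \cite{cls,jswz} and, combined with \cite{eggsv}, solves sparse linear programs with an exponent below $\omega$ whenever $\omega>2$.

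The method has three ingredients. The first is an exponential penalty on slightly relaxed sign constraints, for which only curvatures larger than $\sqrt n$ need to enter the Newton matrix. This builds on multiplicative weights with least squares steps \cite{ckmst,ev}. A related device, the implicit treatment of a small part of the operator, is used for matrix games in \cite{kos}. The second ingredient is a relaxation at all dyadic time scales, which resembles the nested Lookahead heuristic \cite{lookahead,chav}. By a Rademacher--Menshov argument we show that it limits the number of weight changes to $\Ot(\sqrt n)$ per phase. The third, used only in (ii), is random sampling of columns in the spirit of \cite{gk,cls}, with an accuracy adapted to each row.

All operation counts refer to exact real arithmetic, with square roots, exponentials, integer parts and random numbers at unit cost. We make no claim on bit complexity. The constants have not been optimized, and no numerical experiments are reported.

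In Section 2 we write the problem in complementarity form. Section 3 describes the algorithm, and Section 4 contains its convergence analysis. The two implementations are given in Section 5, and their applications in Section 6.

\section{Problem formulation}

Let $\beta>0$ and $C\in\R^{n\times m}$. We consider the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^m}\ \varphi(x):=\tfrac12x^\top Bx-b^\top x+\beta\norm{Cx}_1 . \tag{\textbf{P}}
\end{equation}
The Euclidean norm is denoted by $\norm{\cdot}$ and the vector of ones by $\one$. Inequalities and maxima of vectors are taken componentwise.

\begin{assumption}\label{h:B}
The matrix $B$ is symmetric positive definite.
\end{assumption}

Nothing is assumed about $C$. Let $x^0=B^{-1}b$. If $Cx^0=0$ then $x^0$ is optimal, so we exclude this case. Since $\varphi(x^0)-\min\varphi\le\beta\norm{Cx^0}_1$, we call $x$ an \emph{$\varepsilon$-solution} if $\varphi(x)-\min\varphi\le\varepsilon\beta\norm{Cx^0}_1$. Throughout, $0<\varepsilon\le1/2$.

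\subsection{First order optimality conditions}\label{s:foc}
Let $N=2n$, and let $\M\subset\R^N\times\R^N$ consist of the pairs $u=(\one-\xi,\one+\xi)$, $w=(w^+,w^-)$ such that
\begin{equation}\label{eq:kkt}
Bx-b+\beta C^\top\xi=0,\qquad w^+-w^-=\beta Cx
\end{equation}
for some $x$. If $u,w\ge0$, then $\norm{\xi}_\infty\le1$. Moreover, $x$ minimizes the minorant of $\varphi$ in which $\norm{Cx}_1$ is replaced by $\ip{\xi}{Cx}$. Therefore
\begin{equation}\label{eq:gap}
\varphi(x)-\min\varphi\le\beta\norm{Cx}_1-\beta\ip{\xi}{Cx}\le\ip uw .
\end{equation}
For two directions $(\Delta u,\Delta w)$ and $(\Delta u',\Delta w')$ of $\M$, the equations \eqref{eq:kkt} give
\begin{equation}\label{eq:sym}
\ip{\Delta u}{\Delta w'}=\Delta x^\top B\,\Delta x' .
\end{equation}
In particular $\M$ satisfies the following assumption, which is all that the algorithm requires.

\begin{assumption}\label{h:M}
The set $\M\subset\R^N\times\R^N$, $N\ge2$, is an affine subspace of dimension $N$, and $\ip{u-u'}{w-w'}\ge0$ for all $(u,w),(u',w')\in\M$.
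\end{assumption}

Under this assumption the \emph{gap} $\ip uw$ is a convex function on $\M$. For each positive diagonal matrix $D$ and each $g\in\R^N$, the \emph{Newton system}
\begin{equation}\label{eq:newton}
(u,w)\in\M,\qquad u+Dw=g
\end{equation}
has a unique solution, because a direction of $\M$ with $\Delta u=-D\Delta w$ must vanish.

For \eqref{eq:P}, write $D=\diag(D_1,D_2)$, $g=(g_1,g_2)$ and $r=D_1^{-1}(g_1-\one)-D_2^{-1}(g_2-\one)$. Then \eqref{eq:newton} reduces to
\begin{equation}\label{eq:enriched}
(B+\beta^2C^\top HC)\,x=b+\beta C^\top Hr,\qquad \xi=H(\beta Cx-r),
\end{equation}
with $H=(D_1^{-1}+D_2^{-1})^{-1}$. This is a matrix of the type used in \cite{dlrm}.

\subsection{Centered pairs and scaling}\label{s:scaling}

\begin{definition}
For $\mu>0$, a pair $(u,w)\in\M$ is \emph{$\mu$-centered} if $u,w>0$, $u_iw_i\ge\mu$ for all $i$, and $\ip uw\le36N\mu$.
\end{definition}

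For \eqref{eq:P}, the choice
\begin{equation}\label{eq:start}
\xi=0,\qquad w^\pm=\beta\max\{\pm Cx^0,0\}+\mu_0\one,\qquad \mu_0=\beta\norm{Cx^0}_1/n,
\end{equation}
has gap $3n\mu_0$ and is $\mu_0$-centered.

A \emph{phase} turns a $\mu$-centered pair $(u^\circ,w^\circ)$ into a $(\mu/2)$-centered one. At its start we change variables by
\[
u_i\mapsto u_i\sqrt{w_i^\circ/(\mu u_i^\circ)},\qquad w_i\mapsto w_i\sqrt{u_i^\circ/(\mu w_i^\circ)} .
\]
This preserves Assumption \ref{h:M} and divides all products $u_iw_i$ by $\mu$. In Sections 3--5 we may thus suppose that $\mu=1$ and that the given pair is $(v,v)$, with
\begin{equation}\label{eq:v}
v\ge\one,\qquad \norm v^2\le36N .
\end{equation}
A \emph{base solve} is the solution of \eqref{eq:newton} with $D=I$ in the new variables, that is, with $D=\diag(u_i^\circ/w_i^\circ)$ in the old ones. This is the only matrix factored in the phase. We write the solution of $(u,w)\in\M$, $u+w=y$ as
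\begin{equation}\label{eq:J}
w=w^0+Jy,\qquad u=y-w .
\end{equation}
Monotonicity gives $\ip{Jy}{y-Jy}\ge0$, so that $\norm J\le1$. For \eqref{eq:P}, the matrix $J$ is symmetric by \eqref{eq:sym}.

\section{Second-order algorithm}

We describe one phase, and set $h=\sqrt N$. A \emph{state} is a finite sum
\[
X=(U,W,\tau,G)=\sum_t\lambda_t\,\big(u^t,\,w^t,\,1,\,\ip{u^t}{w^t}\big),\qquad \lambda_t\ge0,\quad (u^t,w^t)\in\M .
\]
States form a convex cone. If $\tau>0$, the average $(U,W)/\tau$ belongs to $\M$ and has gap at most $G/\tau$. The component $G$ is used only in the analysis.

We want the average to have a small gap and to satisfy $u_i\ge0$, $w_i\ge0$ and $u_i+w_i\ge3$, up to a small constant error. Accordingly, we define
\begin{gather*}
z_{i1}=\exp(-W_i),\qquad z_{i2}=\exp(-U_i),\qquad z_{i3}=\exp(3\tau-U_i-W_i),\\
\Phi(X)=\sum_{i=1}^N(z_{i1}+z_{i2}+z_{i3}),\qquad \Psi(X)=\Phi(X)+G-11N\tau .
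\end{gather*}
The algorithm starts at $X=0$, where $\Psi=3N$, and decreases the convex function $\Psi$. The negative partial derivatives of $\Phi$ with respect to $W_i$ and $U_i$ are
\[
p_i=z_{i1}+z_{i3},\qquad q_i=z_{i2}+z_{i3}.
\]
Each step may use any vectors $\tilde p,\tilde q\ge0$ with
\begin{equation}\label{eq:approx}
\norm{\tilde p-p}_\infty\le10^{-2},\qquad\norm{\tilde q-q}_\infty\le10^{-2}.
\end{equation}

\subsection{Second order information}\label{s:weights}
We store reference values $\bar p_i,\bar q_i$, initially equal to $2$. At the beginning of a step, every index $i$ with
\begin{equation}\label{eq:reset}
\max\big\{|\sqrt{\tilde p_i}-\sqrt{\bar p_i}|,\ |\sqrt{\tilde q_i}-\sqrt{\bar q_i}|\big\}>\sqrt h
\end{equation}
is \emph{reset}, that is, $(\bar p_i,\bar q_i)$ is replaced by $(\tilde p_i,\tilde q_i)$. The step then uses $D=\diag(d_i)$, where
\begin{equation}\label{eq:d}
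d_i=\max\Big\{1,\frac{\bar p_i}{8(h+\bar q_i)}\Big\}\Big/\max\Big\{1,\frac{\bar q_i}{8(h+\bar p_i)}\Big\}.
\end{equation}
At most one of the two maxima exceeds $1$. The weight $d_i$ equals $1$ initially and changes only when $i$ is reset.

\subsection{Computation of a descent direction}\label{s:direction}
The direction is given by the Newton system
\begin{equation}\label{eq:direction}
(u,w)\in\M,\qquad u+Dw=g:=\max\{\tilde p,D\tilde q\}.
\end{equation}
Its solution need not be nonnegative. We set
\[
a_i=\begin{cases}d_iw_i^2+\tilde q_i^2&\text{if }\tilde p_i\ge\tilde q_i,\\ u_i^2/d_i+\tilde p_i^2&\text{otherwise},\end{cases}
\qquad E=N+\max_ia_i,
\]
and choose any step size $\eta$ with
\begin{equation}\label{eq:eta}
10^{-5}\,h/E\le\eta\le10^{-4}\,h/E .
\end{equation}
The \emph{step} replaces $X$ by $X+\eta\,(u,w,1,\ip uw)$.

\subsection{Relaxation step}
These steps alone would complete the phase. However, large values of $p$ and $q$ could travel from index to index and cause too many resets. To damp this motion, after every dyadic block of steps we move slightly back towards the state at which the block began.

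Let $K$ be a sufficiently large absolute constant, let $T=2^L$ be the least power of two with $T\ge Kh\log N$, and let $\theta=1/(L+2)$.

\begin{algorithm}[H]
\caption{The procedure $\mathrm{Cycle}(\ell,X)$}\label{alg}
\begin{algorithmic}[1]
\IF{$\ell=0$}
\STATE Compute $\tilde p,\tilde q$ at $X$, and update $D$ by \eqref{eq:reset} and \eqref{eq:d}.
\STATE Solve \eqref{eq:direction} and choose $\eta$ satisfying \eqref{eq:eta}.
\STATE $X'\gets X+\eta\,(u,w,1,\ip uw)$.
\ELSE
\STATE $X'\gets\mathrm{Cycle}(\ell-1,\mathrm{Cycle}(\ell-1,X))$.
\ENDIF
\RETURN $\theta X+(1-\theta)X'$.
\end{algorithmic}
\end{algorithm}

The phase computes $(U,W,\tau,G)=\mathrm{Cycle}(L,0)$, which takes $T$ steps, and outputs
\begin{equation}\label{eq:output}
(u',w')=\frac{3}{4\tau}(U,W)+\frac14(v,v).
\end{equation}

\section{Convergence analysis}

In this section Assumption \ref{h:M} and \eqref{eq:v} are in force. We first record what the weights achieve.

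\begin{lemma}\label{l:weights}
After the resets of a step, every index with $\tilde p_i\ge\tilde q_i$ satisfies
\[
1\le d_i\le1+\tilde p_i/h,\qquad d_i\tilde q_i\le\tilde p_i\le54\,d_i(h+\tilde q_i).
\]
If $\tilde q_i\ge\tilde p_i$, the same holds with $(\tilde q_i,\tilde p_i,1/d_i)$ in place of $(\tilde p_i,\tilde q_i,d_i)$.
\end{lemma}

\begin{proof}
We omit the index. Since \eqref{eq:reset} fails, we have $\tilde p\le2(h+\bar p)$, $\tilde q\le2(h+\bar q)$ and $\bar q\le2(h+\tilde q)$. If $d>1$, then $\bar p=8d(h+\bar q)\ge4h$, and hence
\[
\tilde p\ge\bar p/4=2d(h+\bar q)\ge d\max\{h,\tilde q\}.
\]
In particular $d>1$ forces $\tilde p>\tilde q$. By symmetry, $d<1$ forces $\tilde q>\tilde p$.

Now let $\tilde p\ge\tilde q$. Then $d\ge1$, and the next two inequalities follow from the display, or are trivial if $d=1$. Finally, $\bar p\le8d(h+\bar q)$ gives $\tilde p\le18d(h+\bar q)\le54d(h+\tilde q)$.
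\end{proof}

\begin{theorem}[Descent]\label{t:descent}
Every step decreases $\Psi$ by at least $c_0h$, where $c_0=2\cdot10^{-6}$.
\end{theorem}

\begin{proof}
Let $\eta\,\Xi_i$ be the sum of $\eta u_iw_i$ and the change of $z_{i1}+z_{i2}+z_{i3}$ in the step. We claim that
\begin{equation}\label{eq:claim}
\Xi_i\le10-a_i/5 .
\end{equation}
Given this, $\Psi$ decreases by at least $\eta(N+\frac15\sum_ia_i)\ge\eta E/5\ge c_0h$.

The construction is invariant under exchanging $(u_i,\tilde p_i,z_{i1},d_i)$ with $(w_i,\tilde q_i,z_{i2},1/d_i)$. So we may assume $\tilde p_i\ge\tilde q_i$, and we omit the index. By Lemma \ref{l:weights}, equation \eqref{eq:direction} reads $u+dw=\tilde p$. Put
\[
\rho=\sqrt d\,w,\qquad \hat u=\min\{u,\tilde q\},\qquad \sigma=\hat u-3,\qquad R=E/h,
\]
so that $u=\tilde p-\sqrt d\,\rho$, $a=\rho^2+\tilde q^2$, $R\ge h+a/h$ and $\eta R\le10^{-4}$.

For $0<s\le h$, the bound $d\le1+\tilde p/h$ gives $-u\le\frac12(sd+\rho^2/s)-\tilde p\le\frac12(s+\rho^2/s)$. Since also $|w|,\tilde q\le\sqrt a$, each of $|w|$, $\tilde q$ and $|\hat u|$ is at most $\frac12(s+a/s)$. Taking $s=h$ and $s=1$ we obtain
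\begin{equation}\label{eq:width}
\max\{|w|,\tilde q,|\hat u|\}\le R/2,\qquad |w|+|\sigma|\le4+a .
\end{equation}
Next, $d\tilde q\le\tilde p$ implies $\tilde qu\ge\tilde p\tilde q-\sqrt{\tilde p\tilde q}\,|\rho|\ge\frac12(\tilde p\tilde q-\rho^2)$. As $\tilde p\ge\tilde q$, it follows that
\begin{equation}\label{eq:qu}
\tfrac12(\tilde q^2-\rho^2)\le\tilde q\hat u\le\tilde q^2,\qquad\text{and hence}\quad|\tilde q\hat u|\le a .
\end{equation}

The step multiplies $z_1,z_2,z_3$ by factors not exceeding $\exp(-\eta w)$, $\exp(-\eta\sigma)$ and $\exp(-\eta(w+\sigma))$. By \eqref{eq:width} we have $\eta(|w|+|\sigma|)\le\eta(R+3)\le1/2$. Using $\exp(-s)\le1-s+s^2$ for $|s|\le1$, we find
\[
\Xi\le uw+p\,(2\eta w^2-w)+q\,(2\eta\sigma^2-\sigma).
\]
By \eqref{eq:approx} and \eqref{eq:width}, replacing $p,q$ by $\tilde p,\tilde q$ changes the right-hand side by at most $0.02(4+a)$. By \eqref{eq:qu}, the first-order terms then satisfy
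\[
uw-\tilde pw-\tilde q\sigma=-\rho^2-\tilde q\hat u+3\tilde q\le-\frac a2+3\tilde q\le-\frac a4+9 .
\]
For the second-order terms, Lemma \ref{l:weights}, \eqref{eq:width} and \eqref{eq:qu} give
\[
\tilde pw^2\le54(h+\tilde q)\rho^2\le81Ra,\qquad \tilde q\sigma^2\le2\tilde q\hat u^2+18\tilde q\le R(a+9).
\]
Altogether $\Xi\le-a/4+9+0.02(4+a)+2\cdot10^{-4}(82a+9)$, which implies \eqref{eq:claim}.
\end{proof}

The calls of Algorithm \ref{alg} form a binary tree whose leaves are the steps $t=1,\dots,T$. For a call $\nu$, let $X_\nu^{\rm in}$ and $X_\nu^{\rm out}$ be its input and its output. With $\zeta(X)=(\sqrt{z_{ij}})_{i,j}\in(\R^3)^N$, we set
\[
\Delta_\nu=\Psi(X_\nu^{\rm in})-\Psi(X_\nu^{\rm out}),\qquad \delta_\nu=\zeta(X_\nu^{\rm out})-\zeta(X_\nu^{\rm in}).
\]
Let $X^t$ be the input of leaf $t$, and let $\mathcal D(t)$ be the set of maximal calls completed before that leaf starts. Then $|\mathcal D(t)|\le L$, and the times $t$ with $\nu\in\mathcal D(t)$ form an interval for each $\nu$. For every function $F$ of the state we have the telescoping identity
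\begin{equation}\label{eq:telescope}
F(X^t)=F(0)+\sum_{\nu\in\mathcal D(t)}\big(F(X_\nu^{\rm out})-F(X_\nu^{\rm in})\big).
\end{equation}

\begin{lemma}\label{l:cycle}
All $\Delta_\nu$ are nonnegative, and the total decrease $\Delta$ of $\Psi$ in the phase satisfies
\begin{equation}\label{eq:lower}
3\Delta\ge c_0hT+\theta\sum_\nu\norm{\delta_\nu}^2 .
\end{equation}
Moreover, at each $X^t$ and at the final state we have $\Psi\le3N$, $\tau\le T/h$ and
\begin{equation}\label{eq:upper}
\tfrac12\Phi+(3N-\Psi)\le75N(1+\tau).
\end{equation}
In particular, $\Delta$ and these values of $\Phi$ are $O(N\log N)$.
\end{lemma}

\begin{proof}
Let $z$ and $z'$ be the values of one of the exponentials at the states $X$ and $X'$ of a call. Its value at the output is $z''=z^\theta(z')^{1-\theta}$, which lies between $z$ and $z'$. Since $\theta\le1/2$, the arithmetic--geometric mean inequality gives $z''\le2\theta\sqrt{zz'}+(1-2\theta)z'$. Hence
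\[
\theta z+(1-\theta)z'-z''\ge\theta(\sqrt{z'}-\sqrt z)^2\ge\theta(\sqrt{z''}-\sqrt z)^2 .
\]
The other terms of $\Psi$ are linear, so
\[
\Delta_\nu\ge(1-\theta)\big(\Psi(X)-\Psi(X')\big)+\theta\norm{\delta_\nu}^2 .
\]
At a leaf, $\Psi(X)-\Psi(X')\ge c_0h$ by Theorem \ref{t:descent}. At any other call this difference is the sum of the decreases of the two subcalls. By induction $\Delta_\nu\ge0$, and unrolling the recursion gives \eqref{eq:lower}, because $(1-\theta)^{L+1}\ge1/3$.

The bound $\Psi\le3N$ now follows from \eqref{eq:telescope}, and $\tau\le T/h$ follows from $\eta\le1/h$. For $(u,w)\in\M$, the inequality $\ip{u-v}{w-v}\ge0$ reads $\ip uw\ge\ip v{u+w}-\norm v^2$. Thus every state satisfies $G\ge\ip v{U+W}-\tau\norm v^2$. Furthermore,
\[
\tfrac12\exp(-s)+v_is\ge v_i-v_i\log(2v_i)\ge-v_i^2\qquad\text{for all }s\in\R .
\]
Applying this with $s=U_i$ and $s=W_i$, and using \eqref{eq:v}, we get
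\[
\Psi\ge\tfrac12\Phi-(2+\tau)\norm v^2-11N\tau\ge\tfrac12\Phi-72N-47N\tau ,
\]
which implies \eqref{eq:upper}.
\end{proof}

\begin{theorem}[Rate of convergence]\label{t:phase}
After $T=O(\sqrt N\log N)$ steps, the output \eqref{eq:output} is $\frac12$-centered.
\end{theorem}

\begin{proof}
At the final state, \eqref{eq:lower} and \eqref{eq:upper} give
\[
1+\tau\ge\frac{c_0hT}{225N}\ge\frac{c_0K}{225}\log N,\qquad \Phi\le150N(1+2K\log N).
\]
For a large enough absolute constant $K$ it follows that $\tau\ge3$ and $\log\Phi\le\tau/15$. Since each $z_{ij}$ is at most $\Phi$, we have
\[
U_i/\tau\ge-\tfrac1{15},\qquad W_i/\tau\ge-\tfrac1{15},\qquad (U_i+W_i)/\tau\ge3-\tfrac1{15}.
\]
As $v\ge\one$, this yields $u_i',w_i'\ge1/5$ and $u_i'+w_i'\ge27/10$. From $(u_i'-\frac15)(w_i'-\frac15)\ge0$ we conclude that $u_i'w_i'\ge\frac{27}{50}-\frac1{25}=\frac12$.

Finally, $\Psi\le3N$ implies $G/\tau\le11N+3N/\tau\le12N$. The output belongs to $\M$, and convexity of the gap gives $\ip{u'}{w'}\le\frac34\cdot12N+\frac14\cdot36N=18N$.
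\end{proof}

The next result is the purpose of the relaxation. On average, only polylogarithmically many weights change per step.

\begin{theorem}[Number of weight changes]\label{t:resets}
A phase has $O(\sqrt N\log^3N)$ resets in total, and
\begin{equation}\label{eq:maximal}
\sum_{i=1}^N\ \max_{1\le t\le T}\,(z_{i1}+z_{i2}+z_{i3})(X^t)=O(N\log^3N).
\end{equation}
\end{theorem}

\begin{proof}
Let $\zeta_i^t\in\R^3$ and $\delta_{\nu,i}\in\R^3$ be the $i$th blocks of $\zeta(X^t)$ and $\delta_\nu$, and define
\[
V_i=\max_{t_0<t_1<\dots<t_k}\ \sum_{j=1}^k\norm{\zeta_i^{t_j}-\zeta_i^{t_{j-1}}}^2 .
\]
By \eqref{eq:telescope}, the $j$th difference is a signed sum of the $\delta_{\nu,i}$ over the symmetric difference of $\mathcal D(t_j)$ and $\mathcal D(t_{j-1})$, which has at most $2L$ elements. Each call lies in at most two of these symmetric differences. The Cauchy--Schwarz inequality thus gives $V_i\le4L\sum_\nu\norm{\delta_{\nu,i}}^2$, and by Lemma \ref{l:cycle},
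\[
\sum_iV_i\le12L\Delta/\theta=O(N\log^3N).
\]
Since $\norm{\zeta_i^1}^2=3$, we have $\norm{\zeta_i^t}^2\le6+2V_i$. This proves \eqref{eq:maximal}.

By \eqref{eq:approx}, $\sqrt{\tilde p_i}$ and $\sqrt{\tilde q_i}$ differ from $\sqrt{p_i}$ and $\sqrt{q_i}$ by at most $0.1$. At a reset of $i$, one of $\sqrt{p_i}$, $\sqrt{q_i}$ has therefore moved by at least $\sqrt h-0.2\ge\sqrt h/2$ since the previous reset, or since $t=1$. Both are $1$-Lipschitz functions of $\zeta_i$. Hence $i$ is reset at most $4V_i/h$ times.
\end{proof}

\section{Computational cost}

Let $S$ be the set of indices that have been reset so far. Then $d_i=1$ outside $S$, and $|S|=O(\sqrt N\log^3N)$ by Theorem \ref{t:resets}. In the notation \eqref{eq:J}, the solution of \eqref{eq:direction} corresponds to $y=g+\lambda$, where $\lambda$ vanishes outside $S$ and
\begin{equation}\label{eq:reduced}
\big[I+(D_{SS}-I)J_{SS}\big]\lambda_S=-(D_{SS}-I)(w^0+Jg)_S .
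\end{equation}
By the unique solvability of \eqref{eq:newton}, the matrix of this reduced system is nonsingular for all positive weights.

We maintain its inverse. When an index joins $S$, still with weight $1$, the matrix is bordered by a column and a unit row. A change of one weight changes one row. In both cases the inverse is updated in $O(|S|^2)=\Ot(N)$ operations, by block inversion or by the Sherman--Morrison formula. So all updates and all solutions of \eqref{eq:reduced} in a phase cost $\Ot(N^{3/2})$ operations, once their data are available.

\subsection{Implementation with one factorization}

\begin{theorem}\label{t:det}
Let Assumption \ref{h:M} hold. A $\mu$-centered pair can be turned deterministically into a $(\mu/2)$-centered pair by solving $O(\sqrt N\log^3N)$ systems \eqref{eq:newton}, all with the same matrix $D$, and performing $\Ot(N^{3/2})$ further operations. If $J$ is symmetric, the additional storage is $\Ot(N)$.
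\end{theorem}

\begin{proof}
Take $\tilde p=p$ and $\tilde q=q$, and apply Theorem \ref{t:phase}. One base solve gives $w^0$. Each step needs two base solves, with right-hand sides $g$ and $y$. Each index joining $S$ needs one more, which gives its column of $J$. Apart from \eqref{eq:reduced}, every call of Algorithm \ref{alg} costs $O(N)$ operations. The recursion stores $O(L)$ states. If $J$ is symmetric, a new column also provides the new row of $J_{SS}$, so only $J_{SS}$ has to be kept.
\end{proof}

\subsection{Implementation with one inversion}
If $J$ is stored as a dense matrix, the base solves of Theorem \ref{t:det} cost $\Ot(N^{5/2})$ operations. We reduce this cost by using the freedom left in \eqref{eq:approx} and \eqref{eq:eta}.

\begin{theorem}\label{t:rand}
Let Assumption \ref{h:M} hold. Given a $\mu$-centered pair and the corresponding $J$ and $w^0$, a Las Vegas algorithm computes a $(\mu/2)$-centered pair in $\Ot(N^2)$ expected operations.
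\end{theorem}

\begin{proof}
\emph{Rounding.} For $y\in\R^N$ and $\gamma>0$, let $[y]_\gamma$ be obtained by rounding each entry, independently and without bias, to one of the adjacent multiples of $\gamma$. Let $\Lambda=K'\log N$, with $K'$ a large absolute constant. We call the rounding \emph{good} if
\begin{equation}\label{eq:good}
\norm{J([y]_\gamma-y)}_\infty\le\gamma\Lambda,\qquad |\operatorname{supp}[y]_\gamma|\le\Lambda+2\sum_i\min\{1,|y_i|/\gamma\}.
\end{equation}
The rows $J_i$ of $J$ have norm at most $1$. By the Hoeffding and Chernoff inequalities, \eqref{eq:good} fails with probability at most $2N\exp(-2\Lambda^2)+2^{-\Lambda}$.

We will draw $O(T\log N)$ roundings, each at cost $O(N)$ and with fresh randomness after its argument is known. Hence all of them are good with probability at least $1/2$. We suppose that this is the case, and verify inductively that every step satisfies \eqref{eq:approx} and \eqref{eq:eta}.

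\emph{The state.} We store only $\tau$ and $Y=U+W$, both exactly. Then $W=\tau w^0+JY$ and $U=Y-W$, and $z_{i3}$ is known exactly. In each step, the right-hand side of \eqref{eq:reduced}, the vector $y=u+w$, and $u_i,w_i$ for $i\in S$ are computed exactly in $O(N+N|S|)$ operations. Over the phase this is $\Ot(N^2)$.

For $i\notin S$ we have $y_i=\max\{\tilde p_i,\tilde q_i\}$. If $S^*$ denotes the final set $S$, then in every step
\begin{equation}\label{eq:y}
\sum_{i\notin S^*}|y_i|\le\Phi+N=O(N\log N).
\end{equation}

\emph{The step size.} We draw $[y]_{h/\Lambda}$, which has $\Ot(\sqrt N)$ nonzero entries by \eqref{eq:good} and \eqref{eq:y}. Multiplying it by $J$ costs $\Ot(N^{3/2})$ operations per step and gives $u_i$ and $w_i$, for $i\notin S$, with error at most $h$. Since $d_i=1$ for these indices and $h^2=N$, the resulting estimate $\tilde E$ satisfies $E/3\le\tilde E\le3E$. Thus $\eta=10^{-4}h/(3\tilde E)$ satisfies \eqref{eq:eta}.

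\emph{The vectors $\tilde p$ and $\tilde q$.} When a call $\nu$ ends, let $Y_\nu$ be the difference between its output and input values of $Y$. We draw and store
\[
Y_\nu^j=[Y_\nu]_{\gamma_j},\qquad \gamma_j=2^{-j}/(L\Lambda),\qquad 0\le j\le j_{\max}.
\]
A product $J_iY_\nu^j$ is computed only when it is first requested, and is then stored. By \eqref{eq:telescope} and \eqref{eq:good}, at step $t$ the \emph{level $j$ estimate}
\[
\tau w_i^0+\sum_{\nu\in\mathcal D(t)}J_iY_\nu^j
\]
gives $W_i$, and therefore $U_i$, with error at most $2^{-j}$.

For each $i$ we first use level $0$ to find a number $m_i\ge1$ within a factor $3$ of $\max\{1,z_{i1},z_{i2}\}$. Then we use the least level with $2^j\ge600m_i$. This gives $z_{i1}$ and $z_{i2}$ with errors at most $3m_i\cdot2^{1-j}\le10^{-2}$, so that \eqref{eq:approx} holds. Since $\Phi=O(N\log N)$, it suffices to take $j_{\max}=O(\log N)$.

It remains to bound the cost of the products. Each $Y_\nu$ is a combination, with coefficients in $[0,1]$, of the vectors $\eta y$ of the steps below $\nu$. Each step lies below $L+1$ calls, and the step sizes add up to $O(\log N)$. Thus \eqref{eq:y} gives $\sum_\nu\sum_{i\notin S^*}|(Y_\nu)_i|=\Ot(N)$, and by \eqref{eq:good},
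\[
\sum_\nu|\operatorname{supp}Y_\nu^j|\le2T(\Lambda+2|S^*|)+\Ot(N)/\gamma_j=\Ot(2^jN).
\]
This bounds the cost of all products of one row at level $j$. If $j_i$ is the highest level ever requested for row $i$, the total cost is therefore $\Ot(N)\sum_i2^{j_i}$. Now $2^{j_i}\le3600\max_t\max\{1,z_{i1},z_{i2}\}$, and so $\sum_i2^{j_i}=\Ot(N)$ by \eqref{eq:maximal}.

\emph{The output.} At the end we compute $W=\tau w^0+JY$ exactly and check that \eqref{eq:output} is $\frac12$-centered, in $O(N^2)$ operations. A run is abandoned and repeated, with the same $J$, if it exceeds the above bounds or fails this check. By Theorem \ref{t:phase}, each run succeeds with probability at least $1/2$.
\end{proof}

\section{Applications}

From now on $\omega\ge2$ is any number such that $k\times k$ matrices can be multiplied in $\Ot(k^\omega)$ operations. Positive definite matrices can then be inverted at the same cost. We also use the following result of Eberly, Giesbrecht, Giorgi, Storjohann and Villard \cite{eggsv}. If a nonsingular $k\times k$ matrix over a sufficiently large field, and its transpose, can be applied to a vector in $\Ot(k)$ field operations, then a Las Vegas algorithm computes its inverse in $\Ot(k^{\omega'})$ expected field operations, where
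\[
\omega'=3-\frac1{\omega-1}=\omega-\frac{(\omega-2)^2}{\omega-1}.
\]
The classical value $\omega=2.38$ gives $\omega'<2.28$.

\subsection{Composite sparse optimization}

\begin{corollary}\label{c:P}
Let Assumption \ref{h:B} hold and let $k=m+n$. An $\varepsilon$-solution of \eqref{eq:P} can be computed in each of the following ways.
\begin{enumerate}[(i)]
\item Deterministically, from $x^0$, with $\lceil\log_2(72/\varepsilon)\rceil$ factorizations of matrices $B+C^\top HC$, where $H$ is positive and diagonal. Each is followed by $\Ot(\sqrt n)$ solves and products with $C$ and $C^\top$, and by $\Ot(k\sqrt n)$ further operations.
\item In $\Ot(k^\omega)\log(1/\varepsilon)$ expected operations.
\item In $\Ot(k^{\omega'})\log(1/\varepsilon)$ expected operations, if $B$ and $C$ have $\Ot(k)$ nonzero entries.
\end{enumerate}
\end{corollary}

\begin{proof}
Start from \eqref{eq:start}. After $j$ phases the gap is at most $36N\mu_02^{-j}=72\cdot2^{-j}\beta\norm{Cx^0}_1$, and \eqref{eq:gap} applies. Part (i) follows from Theorem \ref{t:det} and \eqref{eq:enriched}. By \eqref{eq:enriched}, the matrix $J$ is obtained from $C(B+\beta^2C^\top HC)^{-1}C^\top$ in $O(n^2)$ operations. The latter matrix, together with $w^0$, costs $\Ot(k^\omega)$ operations in general and $\Ot(k^{\omega'})$ in the sparse case. Parts (ii) and (iii) now follow from Theorem \ref{t:rand}.
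\end{proof}

\begin{remark}
If the smooth part is not quadratic, as in the nonconvex Cauchy denoising model considered in \cite{dlrm}, Corollary \ref{c:P} applies to each subproblem of a proximal gradient or proximal Newton method with a positive definite model. It makes no statement on the number of outer iterations.
\end{remark}

\subsection{Anisotropic total variation and graph trend filtering}
Consider the anisotropic viscoplastic flow problem of \cite{dlrm} on a two-dimensional grid, or trend filtering of any fixed order on a planar graph of bounded degree. Here $n=O(m)$, and the graph of $B+C^\top HC$ lies in a fixed power of a planar graph of bounded degree. Its subgraphs on $s$ vertices thus have separators of size $O(\sqrt s)$. Nested dissection \cite{lrt} then gives a Cholesky factor with $O(m\log m)$ nonzero entries in $O(m^{3/2})$ operations.

By Corollary \ref{c:P}(i), these problems are solved deterministically in $\Ot(m^{3/2})\log(1/\varepsilon)$ operations and with $\Ot(m)$ storage. Up to logarithms, this is the cost of one such factorization, and the number of factorizations does not depend on the mesh. The exponent $3/2$ was obtained for linear programs with such separators in \cite{dglsy}, by means of a dedicated data structure. Here an unmodified sparse Cholesky routine is enough.

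\subsection{Linear programming}
Consider $\min\{c^\top x: Ax=b,\ x\ge0\}$, where $A\in\R^{m\times n}$ has full row rank. As in \cite{cls}, we suppose that a bound on the $1$-norm of some optimal solution $x^*$ is known. After scaling, $\norm{x^*}_1\le n$ and $\norm c_\infty\le1$.

\begin{corollary}\label{c:LP}
A vector $x\ge0$ with
\[
c^\top x\le c^\top x^*+\varepsilon,\qquad\norm{Ax-b}\le\varepsilon\norm{A\one-b}
\]
can be computed in $O(\log(n/\varepsilon))$ phases. Each phase can be carried out
\begin{enumerate}[(i)]
\item deterministically, with $\Ot(\sqrt n)$ solves with a single normal matrix of order $m+1$, as many products with $A$ and $A^\top$, and $\Ot(n^{3/2})$ further operations;
\item in $\Ot(n^\omega)$ expected operations;
\item in $\Ot(n^{\omega'})$ expected operations, and thus in $O(n^{2.28})$, if $A$ has $\Ot(n)$ nonzero entries.
\end{enumerate}
\end{corollary}

\begin{proof}
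We use a standard auxiliary problem, similar to the one in \cite{cls}. With $\gamma=\varepsilon/(2n+2)$, it reads
\[
\min\ \gamma c^\top x+t\quad\text{subject to}\quad Ax+t(b-A\one)=b,\quad \one^\top x+s=n+1,\quad (x,s,t)\ge0 .
\]
Its constraint matrix $\hat A$ has full row rank and only $O(n)$ more nonzero entries than $A$. Let $\M$ be the set of pairs in which $u=(x,s,t)$ satisfies the equality constraints and $w\in(\gamma c,0,1)+\operatorname{range}\hat A^\top$. Assumption \ref{h:M} holds with $N=n+2$. The system \eqref{eq:newton} reduces to one with the normal matrix $\hat AD\hat A^\top$, and
\[
J=D^{1/2}\hat A^\top(\hat AD\hat A^\top)^{-1}\hat AD^{1/2},\qquad D=\diag(u_i^\circ/w_i^\circ).
\]
The pair $u=\one$, $w=(\one+\gamma c,1,1)$ is $\frac12$-centered, so after $O(\log(n/\varepsilon))$ phases the gap is at most $\gamma^2$. Since $(x^*,n+1-\one^\top x^*,0)$ is feasible, we then have
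\[
\gamma c^\top x+t\le\gamma c^\top x^*+\gamma^2 .
\]
It follows that $c^\top x\le c^\top x^*+\gamma$ and $t\le\gamma(2n+2)=\varepsilon$, while $Ax-b=t(A\one-b)$. The costs follow from Theorems \ref{t:det} and \ref{t:rand}, as in Corollary \ref{c:P}.
\end{proof}

Part (i) is the linear programming case left open in \cite{bcll}. Parts (ii) and (iii) are instances of a general reduction: a linear program costs $O(\log(n/\varepsilon))$ computations of a weighted projection matrix, plus $\Ot(n^2)$ operations for each of them.

\end{document}
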